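# The Number of Offers Needed in a Contract Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contract selection problem of Tekin and Liu, a seller posts a bundle of $m$ contracts, and a buyer with ordered preferences accepts at most one of them. We ask how much revenue is lost by the restriction to $m$ contracts, in the worst case over the type distribution. For the data plan and spectrum payoffs that motivate the model, the answer has a phase transition. The loss has order $1/m$ when buyers tend to round their demand down, has order $1/m^2$ when they choose the nearest contract, and is exponentially small in $m$ as soon as they tend to round up. The order $1/m^2$ also holds for a general class of smooth payoffs. The upper bounds do not depend on the type distribution, and each lower bound holds for one bounded density and all $m$.

## I. Introduction

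A seller facing buyers of different types must decide both which contracts to offer and how many. Tekin and Liu [1] study the first decision. They fix the number $m$ of contracts and learn the best bundle of that size, with regret bounds that grow linearly in $m$. They also charge the seller a cost that increases with $m$. Both features favor small bundles, so it is natural to ask what a small bundle gives up.

Let $\Delta_m$ be the largest possible difference between the revenue achievable with any number of contracts and the revenue achievable with $m$. Rounding contracts to a grid gives $\Delta_m=O(1/m)$. We show that the true order depends on the type that is indifferent between two contracts $x<y$. In the data plan and spectrum examples of [1], this type is $(1-\lambda)x+\lambda y$ for a constant $\lambda\in(0,1)$. Our results are as follows.

| Buyers | $\Delta_m$ | Worst-case optimal number of offers, at cost $\kappa$ each |
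|---|---|---|
| Round down: $\lambda>1/2$ | $\Theta(1/m)$ | $\Theta(\kappa^{-1/2})$ |
| Balanced: $\lambda=1/2$, or a smooth payoff | $\Theta(1/m^2)$ | $\Theta(\kappa^{-1/3})$ |
| Round up: $\lambda<1/2$ | $e^{-\Theta(m)}$ | $\Theta(\log(1/\kappa))$ |

There are two obstacles to the upper bounds. (i) Types may concentrate just above the boundary of an acceptance region, so raising that boundary slightly can be expensive. (ii) The bundle being approximated may have gaps of many different sizes. We handle (i) by replacing a bundle with a smaller random bundle that nearly preserves the expected payment of every type. For (ii) we use the following observation. If a contract moves by $s$, its lower boundary stays fixed provided that the contract below moves by $-s\lambda/(1-\lambda)$. A perturbation passed down the bundle in this way shrinks geometrically exactly when $\lambda<1/2$, whatever the gap sizes are.

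The loss from finite menus has been studied in nonlinear pricing, where it has order $1/m^2$ under regularity conditions [2], [3], [4]. Menu size in multidimensional selling problems is studied in [5], [6], [7]. The case $\lambda=1/2$ of our model is a delegation problem of the kind analyzed in [8].

Section II gives the model. Section III describes an algorithm that shrinks a bundle when buyers round up, and Section IV analyzes it. Section V treats the other two regimes. Section VI compares the results with earlier work and states what remains open.

## II. Problem Formulation and Preliminaries

A bundle of $n$ contracts is a sequence $0=x_0<x_1<\dots<x_n\le1$, where $x_0$ represents rejection. The buyer's type $\theta\in[0,1]$ has a bounded density $f$. For real $t$, let $S(t)=P(\theta>t)$.

Preferences are ordered in the sense of [1]. They are described by a function $g$ from $D=\{(x,y):0\le x\le y\le1\}$ to $[0,1]$. We call $(x_{j-1},x_j)$ the $j$th *step* of the bundle. Its *length* and *boundary* are
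$$h_j=x_j-x_{j-1},\qquad t_j=g(x_{j-1},x_j).$$
The boundaries increase with $j$. The buyer pays $x_j$ for the largest $j$ such that $\theta>t_j$, and pays zero if there is no such $j$. The expected revenue is therefore
$$U(\boldsymbol x)=\sum_{j=1}^n h_jS(t_j).\tag{1}$$

Let $V_m$ be the maximum revenue from at most $m$ contracts, and define
$$V_\infty=\sup_mV_m,\qquad \Delta_m=\sup_f\,(V_\infty-V_m).$$
No common bound on the densities is imposed. We consider two classes of preferences.

**Assumption 1.** One of the following holds.

- *Linear preferences:* $g(x,y)=(1-\lambda)x+\lambda y$ for some $0<\lambda<1$.
- *Balanced preferences:* $g$ is $C^2$ on a neighborhood of $D$, the derivatives $\partial_1g$ and $\partial_2g$ are positive on $D$, and they are equal on the diagonal.

**Example 1 (Wireless data plans [1]).** The buyer minimizes $a(x-\theta)^++b(\theta-x)^+$ with $a,b>0$. Preferences are linear with $\lambda=a/(a+b)$. Thus $\lambda<1/2$ exactly when a unit of shortage hurts more than a unit of excess.

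**Example 2 (Secondary spectrum [1]).** The buyer's payoff is $-a(\theta-x)^+-x$ with $a>1$. Preferences are linear with $\lambda=1/a$, so the transition occurs at $a=2$.

**Example 3 (Smooth payoffs).** Let the payoff $U_b(x,\theta)$ be $C^3$ near $[0,1]^2$, with $\partial_{xx}U_b<0<\partial_{x\theta}U_b$. Suppose also that $\partial_xU_b(x,0)\le0\le\partial_xU_b(x,1)$ for all $x\in[0,1]$. Then $g(x,y)$ is the unique root $\theta$ of
$$\int_0^1\partial_xU_b\big((1-s)x+sy,\theta\big)\,ds=0.$$
This equation is symmetric in $x$ and $y$. By the implicit function theorem, preferences are balanced.

**Remark 1.** Rounding all contracts down to the set $\{0,\frac1{m+1},\dots,\frac m{m+1}\}$ raises no boundary, so $\Delta_m\le1/(m+1)$. Two other facts follow from (1). Appending the contract $1$ never lowers revenue, and increasingly fine grids give
$$V_\infty\ge\int_0^1S(g(x,x))\,dx.\tag{2}$$

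## III. A Reduction Algorithm for Buyers Who Round Up

In this section and the next, preferences are linear with $\lambda<1/2$. Set
$$\sigma=\frac{\lambda}{1-\lambda},\qquad \delta=1-\sigma\ge1-2\lambda,\qquad\gamma=\frac{\delta^2}{22}.$$

The algorithm *slide and merge* (SAM) selects a short step and moves its lower endpoint at random. The contracts below respond so that their boundaries stay fixed. Contracts that meet are merged and move together afterwards. Moving with mean zero until a constraint becomes tight is a standard device in dependent rounding [9]. The work here lies in bounding how far the mergers can spread.

> **Slide and Merge (SAM).** Input: a bundle $\boldsymbol x$ of $n\ge1$ contracts.
>
> 1. Choose $i$ minimizing $h_ie^{-\gamma i}$, and set $h=h_i$.
> 2. If $i\le1/\gamma$, delete $x_i$, lower all later contracts by $h$, and stop.
> 3. Set $\boldsymbol y=\boldsymbol x$ and $A=\{1,\dots,i-1\}$.
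> 4. While $|y_{i-1}-x_{i-1}|<h$:
>    - For $0\le j<i$, set $a_j=|\{l\in A:l>j\}|$ and $v_j=(-\sigma)^{a_j}$. For $j\ge i$, set $v_j=0$.
>    - Let $[s_-,s_+]$ be the set of $s$ for which $\boldsymbol y+s\boldsymbol v$ is nondecreasing and $|y_{i-1}+s-x_{i-1}|\le h$.
>    - Draw $s\in\{s_-,s_+\}$ with mean zero, and replace $\boldsymbol y$ by $\boldsymbol y+s\boldsymbol v$.
>    - Remove from $A$ every $j$ with $y_j=y_{j-1}$.
> 5. If $y_0\ge0$, output the distinct positive numbers among the $y_j-y_0$. Otherwise output the distinct numbers $y_j-|y_0|/\sigma$ with $j\ge\min A$.

We say that a step is *closed* when its index leaves $A$. If $j\in A$, then $(1-\lambda)v_{j-1}+\lambda v_j=0$, so the boundary of step $j$ stays at $t_j$. If step $j$ is closed, then $v_j=v_{j-1}$, so its length stays zero.

All other steps have positive length at the start of an iteration. Hence $s_-<0<s_+$, and the draw is well defined. Each iteration closes a step or ends the loop, so there are at most $i$ iterations.

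The loop moves the rejection point $y_0$ away from zero, and line 5 restores it. We show next that $A$ is then nonempty and that this repair is cheap.

## IV. Analysis of the Loss of SAM

**Theorem 1.** For linear preferences with $\lambda<1/2$ and every $m\ge1$,
$$\frac\lambda2\,4^{-m/\lambda}\ \le\ \Delta_m\ \le\ 4\exp\left(-\frac{(1-2\lambda)^2m}{22}\right).$$

**Remark 2.** The upper bound involves neither a bound on $f$ nor its smoothness. The lower bound holds for a single bounded density, for which no finite bundle is optimal.

*Proof.* We begin with the upper bound, and first record that
$$\frac4\delta\,\sigma^{k/2-2}<e^{-\gamma k}\qquad\text{for }k\ge1/\gamma.\tag{3}$$
Indeed, $k\ge22$, $\sigma\le e^{-\delta}$, and
$$(k/2-2)\delta-\gamma k\ \ge\ 11/\delta-1-2\delta\ \ge\ 8/\delta\ >\ \ln(4/\delta).$$
In Steps 1–3 we assume $i>1/\gamma$. The symbols $\boldsymbol y$, $A$ and $a_j$ refer to the state after the loop.

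*Step 1: Displacements.* We claim that
$$|y_j-x_j|\le\frac{2h\sigma^{a_j}}{\delta},\qquad 0\le j<i.\tag{4}$$
The number of elements of $A$ above $j$ never increases during the loop. The iterations in which it equals a given $a$ are therefore consecutive. Over these iterations, the net change of $y_j$ is $(-\sigma)^a$ times the net change of $y_{i-1}$. The latter has absolute value at most $2h$. Summing over $a\ge a_j$ proves (4).

*Step 2: Few steps close.* For $0\le a\le|A|$, the indices $j<i$ with $a_j=a$ form an interval $\{p,\dots,q\}$. The closed steps with $a_j=a$ are exactly $p+1,\dots,q$, and $y_p=y_q$. By (4), their total original length is
$$x_q-x_p\le 4h\sigma^a/\delta.\tag{5}$$
Thus all closed steps together had length at most $4h/\delta^2$.

The choice of $i$ gives $h_{i-k}\ge he^{-\gamma k}$. In particular, $h_{i-k}\ge h/e$ for $k\le1/\gamma$. At most $4e/\delta^2<1/(2\gamma)$ of these steps can close.

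Suppose that a step $i-k$ with $k>1/\gamma$ is closed, and take the least such $k$. Then
$$a_{i-k}\ge k-1-\frac1{2\gamma}\ge \frac k2-1.$$
Now (5) gives $he^{-\gamma k}\le4h\sigma^{k/2-1}/\delta$, contradicting (3). Hence at most $1/(2\gamma)$ steps close, and
$$a_0=|A|\ge i/2-1>0.\tag{6}$$

*Step 3: Revenue.* The loop makes a bounded number of mean-zero moves, so $E[y_j]=x_j$ for every $j$. Consequently
$$W=\sum_{j=1}^n(y_j-y_{j-1})S(t_j)$$
has expectation $U(\boldsymbol x)$.

Also $y_{i-1}-x_{i-1}=\pm h$, and each sign has probability $1/2$. With the plus sign, step $i$ has length zero, so the output has at most $n-1$ contracts. With the minus sign, the boundary of step $i$ is below $t_i$. In both cases, every step $j$ of positive length has boundary at most $t_j$.

If $y_0\ge0$, line 5 preserves lengths and raises no boundary. The output then has revenue at least $W$.

If $y_0<0$, let $k=\min A$, so that $y_{k-1}=y_0$. The first output contract is
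$$y_k-|y_0|/\sigma=t_k/\lambda>0.$$
The first step thus keeps the boundary $t_k$ and loses length $(1+1/\sigma)|y_0|$. Later steps keep their lengths and have lower boundaries. By (4), (6) and (3), the output has revenue at least $W$ minus
$$\frac{2|y_0|}{\sigma}\le\frac{4h\sigma^{i/2-2}}\delta<he^{-\gamma i}.$$

In either case the output is a bundle of at most $n$ contracts, since $y_n=x_n\le1$. Taking expectations gives
$$U(\boldsymbol x)\le\tfrac12(V_n+V_{n-1})+he^{-\gamma i}.\tag{7}$$

*Step 4: Summation.* Let $\eta_n=(\sum_{j=1}^ne^{\gamma j})^{-1}$. The choice of $i$ and the inequality $\sum_jh_j\le1$ give $he^{-\gamma i}\le\eta_n$.

If $V_n>V_{n-1}$, apply SAM to a bundle attaining $V_n$. When $i\le1/\gamma$, line 2 loses at most $h\le e\eta_n$. Otherwise (7) gives $V_n-V_{n-1}\le2\eta_n$. Thus $V_n-V_{n-1}\le e\eta_n$ for all $n$.

For $n>m$,
$$\eta_n\le\frac\gamma{e^{\gamma n}-1}\le\frac{\gamma e^{-\gamma(n-m)}}{e^{\gamma m}-1}.$$
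Summing gives $(V_\infty-V_m)(e^{\gamma m}-1)\le e$. Since $V_\infty-V_m\le1$, we obtain $V_\infty-V_m\le(e+1)e^{-\gamma m}$. This proves the upper bound.

*Step 5: The lower bound.* Take $S(t)=(1-t)^k$ on $[0,1]$, with $k\ge1$. Write a bundle with first contract $u$ as $u,\ u+(1-u)x_1',\ u+(1-u)x_2',\dots$. Then (1) gives
$$V_{m+1}=\max_{0\le u\le1}\left\{u(1-\lambda u)^k+(1-u)^{k+1}V_m\right\}.\tag{8}$$
Letting $m\to\infty$ shows that $V_\infty\ge u(1-\lambda u)^k+(1-u)^{k+1}V_\infty$ for every $u$.

Choose $k=2/\lambda-1$. Both terms in (8) are then nonincreasing for $u\ge1/2$, so there is a maximizer $u\le1/2$. Using this maximizer,
$$V_\infty-V_{m+1}\ge(1-u)^{k+1}(V_\infty-V_m)\ge4^{-1/\lambda}(V_\infty-V_m).$$
Finally, $V_0=0$, and (2) gives $V_\infty\ge1/(k+1)=\lambda/2$. ∎

**Corollary 1.** Suppose that $\lambda<1/2$ and $m\ge22\ln(4T)/(1-2\lambda)^2$. Over $T$ buyers, the revenue regret of any learning algorithm against bundles of arbitrary size exceeds its revenue regret against bundles of size $m$ by at most $1$.

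*Proof.* The difference is $T(V_\infty-V_m)$, which is at most $1$ by Theorem 1. ∎

## V. A Reduction Algorithm for the Remaining Buyers

We now treat balanced preferences, for which we set $\beta=0$, and linear preferences with $\lambda\ge1/2$, for which we set $\beta=2\lambda-1$. Constants may depend on $g$ in the balanced case. They are absolute in the linear case.

Perturbations no longer shrink along the bundle, so we must pay for introducing and removing them. This requires working on pieces of a bundle. A *chain* is a sequence $x_0<\dots<x_n$ in $[0,1]$, with $|\boldsymbol x|=n\ge0$ steps. Define
$$\phi_{\boldsymbol x}(\theta)=x_0+\sum_jh_j\mathbf 1\{\theta>t_j\},\qquad N_w(\boldsymbol x)=\sum_j\min\{1,h_j/w\}.$$
The first quantity is the contract chosen by type $\theta$. The second counts the steps of the chain at resolution $w$.

In the balanced case, let $r_j$ be the value of $\partial_1g/\partial_2g$ at $(x_{j-1},x_j)$. This ratio is positive, $C^1$, and equal to $1$ on the diagonal, so $|\ln r_j|=O(h_j)$. Hence there is a constant $R\ge1$ such that the product of the $r_j$ over any set of indices lies in $[1/R,R]$. In the linear case, set $r_j=R=1$.

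The algorithm *reflect or wait* (ROW) keeps each contract uniformly distributed around its original position, while making nearby contracts coincide with high probability. Its rule for short steps is the familiar maximal reflection coupling (see, e.g., [10]), applied to uniform distributions.

> **Reflect or Wait (ROW).** Input: a chain $\boldsymbol x$ and a resolution $w$.
>
> 1. Set $H=w$ and draw $\xi_0$ uniformly from $[-H,H]$.
> 2. For $j=1,\dots,n$:
>    - If $h_j>2Rw$, set $\xi_j=-r_j\xi_{j-1}$ and replace $H$ by $r_jH$.
>    - Otherwise, if $\xi_{j-1}<h_j-H$, set $\xi_j=-\xi_{j-1}$.
>    - Otherwise, set $\xi_j=\xi_{j-1}-h_j$.
> 3. Output $Y_j=x_j+\xi_j$ for $0\le j\le n$.

**Theorem 2.** For linear preferences with $\lambda\ge1/2$ and every $m\ge1$,
$$\frac{2\lambda-1}{8(m+1)}+\frac1{12(m+1)^2}\ \le\ \Delta_m\ \le\ C\left(\frac{2\lambda-1}m+\frac1{m^2}\right),$$
where $C$ is an absolute constant. For all balanced preferences, $\Delta_m=\Theta(1/m^2)$.

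The upper bounds follow from three lemmas. The first analyzes ROW, the second restores the endpoints of the chain, and the third spreads the cost of that repair over the types.

**Lemma 1.** There are constants $K\ge1$ and $w_0\in(0,1]$ with the following property. Put $\varepsilon(w)=\beta w+Kw^2$. For every chain and every $0<w\le w_0$, there is a random sequence $Z_0\le\dots\le Z_n$ such that:

1. $|Z_j-x_j|\le Kw$ and $E[Z_j]\ge x_j-\varepsilon(w)$;
2. $P(Z_j>Z_{j-1})\le K\min\{1,h_j/w\}$;
3. $g(Z_{j-1},Z_j)\le t_j$ whenever $Z_j>Z_{j-1}$.

*Proof.* Run ROW. Throughout, $w/R\le H\le Rw$.

We check by induction that $\xi_j$ is uniform on the current interval $[-H,H]$. This is clear if $h_j>2Rw$. If $2H<h_j\le2Rw$, every value is reflected. If $h_j\le2H$, the second rule maps $[-H,h_j-H)$ isometrically onto $(H-h_j,H]$. The third rule maps the remaining values isometrically onto $[-H,H-h_j]$. Hence the claim holds, and $E[Y_j]=x_j$.

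Under the first rule, $Y_j-Y_{j-1}\ge h_j-2Rw>0$. Under the second, $Y_j-Y_{j-1}=h_j-2\xi_{j-1}>0$. Under the third, $Y_j=Y_{j-1}$. It follows that
$$P(Y_j>Y_{j-1})\le R\min\{1,h_j/w\}.$$

In the linear case, either of the first two rules changes the boundary by $(1-2\lambda)\xi_{j-1}\le\beta w$. We take $Z_j=Y_j-\beta w$.

In the balanced case, expand $g$ at $(x_{j-1},x_j)$. Under the first rule, the linear term vanishes by the choice of $r_j$. Under the second, it is
$$(\partial_1g-\partial_2g)\xi_{j-1}=O(h_jw)=O(w^2).$$
The remainder is $O(w^2)$ in both cases. Since $\partial_1g+\partial_2g$ is bounded away from zero near $D$, we can take $Z_j=Y_j-C_1w^2$ for a suitable constant $C_1$ and all small $w$. ∎

We enlarge $K$ and then reduce $w_0$ so that $0<\partial_1g\le K\partial_2g$ on the triangle $\{-Kw_0\le x\le y\le1+Kw_0\}$. Put $B=K^2+2K+2$ and $\nu_j=N_w(x_0,\dots,x_j)$.

**Lemma 2.** For every chain $\boldsymbol x$ and $0<w\le w_0$, there is a random chain $\boldsymbol y$ with the same endpoints such that $E|\boldsymbol y|\le K\nu_n+3$ and, whenever $\phi_{\boldsymbol x}(\theta)=x_j$,
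$$E[\phi_{\boldsymbol y}(\theta)]\ge x_j-\varepsilon(w)-Bw\,\mathbf 1\{\min(\nu_j,\nu_n-\nu_j)\le B\}.$$

*Proof.* Take the sequence from Lemma 1. If $Z_n\le x_0$, let $\boldsymbol y$ consist only of the endpoints. Otherwise let $p$ be the least index with $Z_p>x_0$, and set $q=\max\{x_0,Z_p-K^2w\}$. Form $\boldsymbol y$ from
$$x_0,\ q,\ Z_p,\ Z_{p+1},\dots,Z_n$$
by capping all entries at $x_n$, appending $x_n$, and removing repetitions. The bound on $E|\boldsymbol y|$ follows from Lemma 1.

If $q>x_0$, then $p\ge1$ and $x_0-Kw\le Z_{p-1}\le x_0$. Since $\partial_1g\le K\partial_2g$,
$$g(x_0,q)\le g(Z_{p-1},Z_p)\le t_p.$$

Fix $\theta$ with $\phi_{\boldsymbol x}(\theta)=x_j$, so that $\theta>t_1,\dots,t_j$. If $Z_j\le x_0$, then $\phi_{\boldsymbol y}(\theta)\ge Z_j$ immediately. Suppose instead that $j\ge p$. Every step of positive length up to $Z_j$ has boundary below $\theta$, except possibly $(q,Z_p)$. Capping does not raise the boundary of a surviving step. Hence
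$$\phi_{\boldsymbol y}(\theta)\ge\min\{Z_j,x_n\}-K^2w\ge Z_j-Bw.$$

Now suppose also that $\nu_j>B$ and $\nu_n-\nu_j>B$. The second inequality gives $x_n-x_j>Bw$, so $Z_j<x_n$.

We have $\nu_p\le K+1$, because either $p=0$ or $x_{p-1}\le x_0+Kw$. We also have $\nu_{j-1}>2K+1$. Therefore $x_{j-1}-x_p>Kw$, which gives $Z_p<x_{j-1}$. The boundary of $(q,Z_p)$ is then at most $t_j<\theta$, and so $\phi_{\boldsymbol y}(\theta)\ge Z_j$. Taking expectations completes the proof. ∎

**Lemma 3.** Let $M=128B(B+1)$, $0<w\le w_0$ and $N\ge\max\{1,N_w(\boldsymbol x)\}$. There is a random chain $\boldsymbol y$ with the same endpoints as $\boldsymbol x$ such that $E|\boldsymbol y|\le MN$ and
$$E[\phi_{\boldsymbol y}(\theta)]\ge\phi_{\boldsymbol x}(\theta)-\varepsilon(w)-Mw/N\qquad\text{for all }\theta.$$

*Proof.* We use induction on $\lfloor\log_2N\rfloor$. For $N<4$, the statement follows from Lemma 2. Let $N\ge4$. If $\nu_n\le N/16$, then $N_{w/2}(\boldsymbol x)\le N/2$, and we apply the induction hypothesis with $(w/2,N/2)$.

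Otherwise draw $u$ uniformly from $[0,N/32]$, and set
$$k=\max\{j:\nu_j\le u\},\qquad l=\min\{j:\nu_n-\nu_j\le u\}.$$
Then $k<l$, and both $\nu_k$ and $\nu_n-\nu_l$ lie in $(u-1,u]$.

Cut the chain at $x_k$ and $x_l$, and apply Lemma 2 to the middle piece. Each outer piece has $N_{w/8}\le8u\le N/4$, so we apply the induction hypothesis to it with $(w/8,N/4)$. Concatenating the results gives
$$E|\boldsymbol y|\le MN/2+KN+3\le MN.$$

For any chain from $a$ to $b$, the chosen contract is $a$ if $\theta\le g(a,a)$, and is $b$ if $\theta>g(b,b)$. Hence, given $u$, the replacement of at most one piece affects a given type.

Fix $\theta$ and write $\phi_{\boldsymbol x}(\theta)=x_j$. The index $j$ does not depend on $u$. If an outer piece affects $\theta$, the conditional expected loss is at most $\varepsilon(w)+Mw/(2N)$. If the middle piece does, the loss is at most $\varepsilon(w)$, with an additional $Bw$ only when
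$$0\le\nu_j-\nu_k\le B\quad\text{or}\quad0\le\nu_l-\nu_j\le B.$$
Each condition confines $u$ to an interval of length $B+1$. The total expected loss is therefore at most
$$\varepsilon(w)+\frac{Mw}{2N}+\frac{64B(B+1)w}{N}=\varepsilon(w)+\frac{Mw}N.\qquad∎$$

*Proof of Theorem 2.* For the upper bounds we may assume $m\ge2M/w_0$, since $\Delta_m\le1$. Apply Lemma 3 to an arbitrary bundle $\boldsymbol x$, with $w=2M/m$ and $N=1/w$. Then $E|\boldsymbol y|\le m/2$, so $P(|\boldsymbol y|\le m)\ge1/2$. Averaging over the type gives
$$U(\boldsymbol x)-\beta w-(K+M)w^2\le E[U(\boldsymbol y)]\le\tfrac12(V_m+V_\infty).$$
Taking the supremum over $\boldsymbol x$ yields $V_\infty-V_m\le2\beta w+2(K+M)w^2$, as required.

For the lower bounds, append $1$ to a bundle attaining $V_m$. The result partitions $[0,1]$ into at most $m+1$ steps, so $\sum_jh_j^3\ge(m+1)^{-2}$. We compare its revenue with (2).

In the linear case, take $S(t)=(1-t)^2$ on $[0,1]$. A step with midpoint $c_j$ has boundary $t_j=c_j+\beta h_j/2$. Thus
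$$\int_{x_{j-1}}^{x_j}S(t)\,dt-h_jS(t_j)=\frac{h_j^3}{12}+\frac{\beta h_j^2}2(2-c_j-t_j)\ge\frac{h_j^3}{12}+\frac\beta2\big(h_j(1-c_j)\big)^2.$$
Since $\sum_jh_j(1-c_j)=1/2$, summing and applying Cauchy–Schwarz gives the stated bound.

In the balanced case, put $d(x)=g(x,x)$ and define $\ell=\ell(x,h)$ by $g(x,x+h)=d(x+\ell h)$. Positivity of the derivatives and Taylor's theorem give constants $\ell_0,L>0$ such that
$$\ell\ge\max\{\ell_0,\ 1/2-Lh\}.$$
Let $\theta=d(X)$, where $X$ has density proportional to $e^{-kx}$ on $[0,1]$. Then $\theta$ has a bounded density, and $S(d(x))=(e^{-kx}-e^{-k})/(1-e^{-k})$.

For a step $(x,x+h)$, write $u=kh$ and consider
$$Q=\frac{he^{-k(x+\ell h)}}{\int_x^{x+h}e^{-ks}\,ds}=\frac{ue^{-\ell u}}{1-e^{-u}}=e^{(1/2-\ell)u}\,\frac{u/2}{\sinh(u/2)}.$$
Choose $u_0$, depending only on $\ell_0$, such that $Q\le1/2$ for $u\ge u_0$. Choose $c_0>0$ such that $(u/2)/\sinh(u/2)\le e^{-2c_0u^2}$ on $(0,u_0]$, and set $k=L/c_0$. Then $Q\le e^{-c_0u^2}$ for $u\le u_0$.

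Consequently $Q\le1-c_1h^2$ for all steps and some $c_1>0$. This gives
$$\int_x^{x+h}S(d(s))\,ds-hS(g(x,x+h))\ge c_1e^{-k}h^3.$$
Summing yields $V_\infty-V_m\ge c_1e^{-k}(m+1)^{-2}$. ∎

**Corollary 2.** Let the cost of offering $m$ contracts be $c(m)=\kappa m$, and let $m_\kappa$ be any maximizer of $V_m-\kappa m$. For fixed preferences, as $\kappa\to0$, the supremum of $m_\kappa$ over type densities is

- $\Theta(\kappa^{-1/2})$ for linear preferences with $\lambda>1/2$;
- $\Theta(\kappa^{-1/3})$ for balanced preferences;
- $\Theta(\log(1/\kappa))$ for linear preferences with $\lambda<1/2$.

*Proof.* Comparing $m_\kappa$ with $\lfloor m_\kappa/2\rfloor$ gives $\kappa m_\kappa/2\le\Delta_{\lfloor m_\kappa/2\rfloor}$, which implies the upper bounds.

Optimality also gives $V_\infty-V_{m_\kappa}\le\inf_m(\Delta_m+\kappa m)$. In the three cases, the right side is $O(\kappa^{1/2})$, $O(\kappa^{2/3})$ and $O(\kappa\log(1/\kappa))$. The densities used for the lower bounds in Theorems 1 and 2 then force the stated orders. ∎

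## VI. Discussion

The closest quantitative results are the $1/m^2$ rates for nonlinear pricing in [2], [3], [4]. There the seller can adjust the price of each quantity separately, and the finite menu approximates a regular continuous solution. Here a contract determines its price, and the bundle being approximated is arbitrary. Theorem 2 recovers the exponent $2$ for smooth payoffs, uniformly over type distributions. The linear cases show that a kink at the buyer's ideal contract can make the convergence either slower or exponentially fast.

Kartik, Kleiner and Van Weelden [8] give conditions under which particular unrestricted menus are optimal for buyers with symmetric losses. For example, offering every contract is optimal when the density is decreasing. For a seller with linear utility, Theorem 2 bounds the cost of a finite menu without identifying the optimal one.

The results also change the benchmark available to a learning algorithm. Suppose that its revenue regret against $m$ contracts is $O(mT^p)$ for some $p<1$, which is the form of the bounds in [1] up to logarithms. Rounding to a grid converts this to $O(T^{(1+p)/2})$ against bundles of arbitrary size. Our bounds give $O(T^{(1+2p)/3})$ for balanced preferences and $O(T^p\log T)$ for buyers who round up.

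We have not determined the best constant in the exponent of Theorem 1. As $\lambda\uparrow1/2$, that theorem shows that it is at least of order $(1-2\lambda)^2$. The following example shows that it is at most of order $1-2\lambda$.

Take $k=2$ in (8) and $1/3<\lambda<1/2$. Then $V_\infty$ is the maximum over $[0,1]$ of
$$\psi(u)=\frac{(1-\lambda u)^2}{3-3u+u^2},$$
which is attained only at $u^*=(3-6\lambda)/(2-3\lambda)$. The losses $D_m=V_\infty-V_m$ satisfy
$$D_{m+1}=\min_{0\le u\le1}\left\{\big(1-(1-u)^3\big)\big(V_\infty-\psi(u)\big)+(1-u)^3D_m\right\}.$$
They are positive and tend to zero. The minimizers $u_m$ are therefore at least $u^*$ and converge to it. Since $(1-u_m)^3\le D_{m+1}/D_m\le(1-u^*)^3$,
$$\frac{D_{m+1}}{D_m}\longrightarrow\left(\frac{3\lambda-1}{2-3\lambda}\right)^3=1-\Theta(1-2\lambda).$$

Closing the gap between these two orders remains open. So does the rate for nonlinear $g$ with $\partial_1g>\partial_2g$, since SAM uses linearity to preserve means and boundaries at the same time.
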